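\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.2cm,right=2.2cm,top=2cm]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rema}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Nl}{\mathcal{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Solution selection by training data]{An Energy Criterion for Solution Selection by the Stochastic Data-Driven Bouligand Landweber Method}
\author{Claude}
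\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic data-driven Bouligand Landweber iteration adds to each step a term, with weight $\lambda_k$, built from a linear operator fitted to finitely many training pairs. Its known convergence theory uses summable weights and does not identify the limit. We ask for which deterministic weights the limit is a solution that fits the learned operator best. The forward operators are assumed to be completely continuous and to satisfy a tangential cone condition in a ball centered at such a solution. The training inputs then determine a kernel $h(k)\to0$, and the answer is
\[
\sum_k\lambda_k=\infty,\qquad \sum_{j,k}\lambda_j\lambda_k\,h(|j-k|)<\infty .
\]
Under these conditions the iterates converge strongly to a best fitting solution, with probability tending to one as the weights are scaled down, and almost surely if the assumptions hold globally. A corresponding regularization result holds for noisy data and a-priori stopping. Conversely, both conditions are necessary for a bounded sequence of weights to work on all problems with kernel $O(h)$. For the class $h(k)=O(k^{-2\nu})$, the weights $(k+1)^{-\gamma}$ work exactly when $\max\{1-\nu,1/2\}<\gamma\le1$. We verify the assumptions for a non-smooth elliptic system with infinitely many solutions.
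\end{abstract}

\maketitle

\noindent\textbf{AMS Subject Classifications}: 47J06, 65J15, 65J20

\section{Introduction}

We consider a system of nonlinear ill-posed equations
\begin{equation}\label{sys}
F_i(u)=y_i^\dagger,\qquad i=0,1,\ldots,P-1,
\end{equation}
where the operators $F_i$ act between real Hilbert spaces $U$ and $Y$ and need not be G\^ateaux differentiable. The available data satisfy $\|y_i^\delta-y_i^\dagger\|\le\delta_i\le\delta$. We are mainly interested in systems with many solutions. A reconstruction method must then choose one of them, and prior information should decide the choice.

The nonlinear Landweber iteration was analyzed by Hanke et al.\ \cite{HNS} under the tangential cone condition. Scherzer \cite{Sch} added a damping term that favors solutions near a prior guess. Aspri et al.\ \cite{ABOS} replaced this term by one that is learned from training pairs. Clason and Nhu \cite{CN} treated non-smooth operators by means of Bouligand subderivatives, and Jin et al.\ \cite{JZZ} analyzed the iteration that uses one randomly drawn equation per step. Bajpai, Mittal and Giri \cite{BMG} combined these ideas in the \emph{stochastic data-driven Bouligand Landweber iteration} (SDBLI)
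\begin{equation}\label{iter}
u_{k+1}^\delta=u_k^\delta-\omega_kG_{i_k}(u_k^\delta)^*\big(F_{i_k}(u_k^\delta)-y_{i_k}^\delta\big)-\lambda_kM_{i_k}^*\big(M_{i_k}u_k^\delta-y_{i_k}^\delta\big),\qquad k\ge0 .
\end{equation}
Here the indices $i_k$ are independent and uniformly distributed, and $G_i(u)$ is a Bouligand subderivative of $F_i$. For fixed $\tau\ge1$ and $0<\omega\le\Omega$, the step sizes satisfy
\begin{equation}\label{step}
\omega_k\in[\omega,\Omega]\quad\text{if }\|F_{i_k}(u_k^\delta)-y^\delta_{i_k}\|>\tau\delta_{i_k},\qquad \omega_k=0\quad\text{otherwise}.
\end{equation}
The linear operator $M_i$ is the least-squares fit of minimal norm to the training pairs $(u^{(l)},F_i(u^{(l)}))$, $l=1,\ldots,N$. Related stochastic methods are studied in \cite{BMG2,Zhou}.

The results of \cite{BMG} give convergence to some solution of \eqref{sys}, and for noisy data they do so along subsequences. They do not relate the limit to the training data. The weights there are bounded by a multiple of the squared residual, so for exact data they are summable, and the data-driven term has only a finite total effect. This term is a stochastic gradient of the learned misfit $\frac1{2P}\sum_i\|M_iu-y_i^\delta\|^2$, which suggests the following question.

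\begin{quote}
\emph{For which weights $\lambda_k$ does \eqref{iter} converge to a solution that has the smallest learned misfit among all solutions?}
\end{quote}

We call such solutions \emph{preferred}. The closest earlier work concerns diagonal methods for convex hierarchical minimization, which go back to Cabot \cite{Cab} and Solodov \cite{Sol}. Strong convergence is known for strongly convex upper-level functions (see, e.g., \cite{YO}), but the learned misfit has a Hessian of finite rank. Without strong convexity, weak convergence in Hilbert space is obtained under the condition of Attouch and Czarnecki \cite{AC}, see \cite{Pey,BCCH}. A condition of the same type is used in the recent work \cite{BCH}. For a linear equation $Au=y^\dagger$ it reads
\begin{equation}\label{AC}
\sum_k\ \sup_{x\in U}\Big(\lambda_k\ip px-\tfrac12\|Ax\|^2\Big)<\infty\qquad\text{for all }p\in(\ker A)^\perp .
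\end{equation}
For $\lambda_k>0$ the supremum is finite only if $p\in\mathcal R(A^*)$. Hence \eqref{AC} fails whenever the range of $A$ is not closed. Even if it is imposed only on the gradient of the misfit at the solution, it is a source condition on a combination of the training inputs, which one cannot expect of images with edges. Superiorization methods also steer an iteration by perturbations, but these are assumed to be summable (see \cite{BC}).

Our answer involves a \emph{training kernel} $h(k)$, defined in \eqref{kernel}. It measures how fast the linearized Landweber iteration recovers the observable part of the training inputs. The relevant quantity is the \emph{energy} $\En=\sum_{j,k}\lambda_j\lambda_kh(|j-k|)$. We assume that the weights are deterministic, that the $F_i$ are completely continuous, and that the tangential cone condition holds in a ball which is centered at a preferred solution and contains the initial guess in its interior. Our contributions are the following.

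1. If $\sum_k\lambda_k=\infty$ and $\En<\infty$, then for exact data the iterates converge strongly to a preferred solution with probability at least $1-C\En^{1/2}$. If the assumptions hold on all of $U$, they converge almost surely to the preferred solution nearest to the initial guess (Theorem \ref{thm:exact}). Theorem \ref{thm:noise} is the counterpart for noisy data. We need no source condition and no continuity of $G_i$.

2. For bounded weights, the two conditions are necessary on the class of all problems whose kernel is dominated by a given one (Theorem \ref{thm:iff}). Proposition \ref{prop:conv} gives a converse for an individual problem, under a comparability condition and for square-summable residuals.

3. Every problem admits weights that select a preferred solution, but no bounded sequence does so for all problems. For kernels with polynomial decay we find the exact range of exponents (Corollary \ref{cor:power}).

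The main device is to subtract from the iterate the response of a linear Landweber iteration to the data-driven term. The size of this response is governed by $\En$, and the cone condition suffices to control the difference.

Section \ref{sec:prel} fixes the notation. Section \ref{sec:main} has four parts, which contain the assumptions and basic estimates, the convergence for exact data, the regularization property and the converse results. An example is given in Section \ref{sec:ex}, and Section \ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prel}

We equip $Y^P$ with the norm $\|z\|^2=\frac1P\sum_i\|z_i\|^2$ and write $F=(F_i)_i$ and $M=(M_i)_i$. Thus $M^*z=\frac1P\sum_iM_i^*z_i$ and $\|y^\delta-y^\dagger\|\le\delta$. We always take $\delta\le1$, and we omit the superscript $\delta$ of the iterates when the noise level is fixed. The orthogonal projection onto a closed subspace $Z$ is denoted by $\Pi_Z$. The closed ball of radius $\sigma$ around a solution $u^\dagger$ is denoted by $\Bl_\sigma$.

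\begin{defi}[Preferred solutions]
Let $\D=\{u\in\Bl_\sigma:F(u)=y^\dagger\}$. The set $\D_M$ of \emph{preferred solutions} consists of the minimizers of $\|Mu-y^\dagger\|$ over $\D$.
\end{defi}

Let $\mathcal F_k$ be generated by $i_0,\ldots,i_{k-1}$, and let $\E_k=\E[\,\cdot\,|\mathcal F_k]$. The step size $\omega_k$ may be any function of $i_0,\ldots,i_k$ that obeys \eqref{step}. Then $u_k$ is $\mathcal F_k$-measurable and takes finitely many values. Besides the martingale convergence theorem and the maximal inequalities, we use two classical facts.
\begin{itemize}
\item[(a)] (Robbins and Siegmund \cite{RS}.) Let $X_k,Y_k,Z_k\ge0$ be $\mathcal F_k$-measurable, with $\E_kX_{k+1}\le X_k-Y_k+Z_k$ and $\sum_kZ_k<\infty$ almost surely. Then almost surely $X_k$ converges and $\sum_kY_k<\infty$.
\item[(b)] (Conditional Borel--Cantelli lemma \cite[Chapter VII]{Nev}.) Let $Z_k\ge0$ be uniformly bounded and $\mathcal F_{k+1}$-measurable. Then almost surely $\sum_kZ_k<\infty$ if and only if $\sum_k\E_kZ_k<\infty$.
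\end{itemize}

\section{Solution selection by the data-driven iteration}\label{sec:main}

\subsection{Assumptions}

Let $V=\operatorname{span}\{u^{(1)},\ldots,u^{(N)}\}$. We assume the following for some $\sigma>0$ and all $i$.
\begin{itemize}
\item[(A1)] $F_i$ maps weakly convergent sequences in $\Bl_\sigma$ to strongly convergent ones.
\item[(A2)] There are $L>0$, $\mu\in[0,1)$ and linear operators $G_i(u):U\to Y$ with $\|G_i(u)\|\le L$ and
\begin{equation}\label{tcc}
\|F_i(\tilde u)-F_i(u)-G_i(u)(\tilde u-u)\|\le\mu\|F_i(\tilde u)-F_i(u)\|,\qquad u,\tilde u\in\Bl_\sigma .
\end{equation}
\item[(A3)] $M_i$ is bounded and linear with $\mathcal R(M_i^*)\subset V$. Moreover, $G_j(u^\dagger)u^{(l)}\ne0$ for some $j,l$.
\item[(A4)] The center $u^\dagger$ belongs to $\D_M$.
\end{itemize}
The least-squares operators vanish on $V^\perp$, so they satisfy the range condition in (A3). The second part of (A3) only excludes training inputs that are all invisible to the equations. Of the Bouligand subderivatives we use nothing but (A2).

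We speak of the \emph{global case} if (A1)--(A4) hold for every $\sigma$ with the same $G_i$, $L$ and $\mu$. If (A2) holds on all of $U$, then the solutions form an affine space by Lemma \ref{lem:geo}(i) below. Its image under $M$ has finite dimension and is closed, so (A4) can then always be arranged by the choice of $u^\dagger$.

The weights $\lambda_k\ge0$ are deterministic, and throughout we require
\begin{equation}\label{par}
\Omega L^2<2(1-\mu),\qquad \|u_0-u^\dagger\|<\rho<\sigma .
\end{equation}
Let $\vartheta=\inf\{k:u_k\notin\Bl_\rho\}$. Except in the global case, the iteration ends with $u_\vartheta$. Put
\begin{gather*}
A_i=G_i(u^\dagger),\qquad A=(A_i)_i,\qquad \Nl=\ker A,\qquad K=\Nl\cap\ker M,\qquad Q=\Pi_{\Nl^\perp},\\
B=\frac{A^*A}{2\|A\|^2},\qquad T=I-B,\qquad |x|_B=\ip{Bx}x^{1/2},\qquad b=M^*(Mu^\dagger-y^\dagger).
\end{gather*}
Then $\frac12I\le T\le I$, the operator $T$ commutes with $Q$, and $T^kQ\to0$ strongly.

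\begin{defi}[Training kernel and energy]
For $k\ge0$ and $0\le m\le n\le\infty$, let
\begin{equation}\label{kernel}
h(k)=\sum_{l=1}^N\ip{T^kQu^{(l)}}{Qu^{(l)}},\qquad \En_{m,n}=\sum_{m\le j,k<n}\lambda_j\lambda_k\,h(|j-k|).
\end{equation}
We write $\En_m=\En_{m,\infty}$ and $\En=\En_0$.
\end{defi}

The kernel $h$ is positive, decreases to zero and satisfies $h(k+1)\ge h(k)/2$. Moreover, $h(0)\sum_{k\ge m}\lambda_k^2\le\En_m$, and $\En<\infty$ implies $\En_m\to0$. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they do not depend on $\delta$, on the weights or on the iteration indices.

\begin{lem}\label{lem:geo}
Let $(A1)$--$(A4)$ hold, and let $u\in\Bl_\sigma$ and $x\in U$.
\begin{itemize}
\item[(i)] We have $(1-\mu)\|F_i(u)-y_i^\dagger\|\le\|A_i(u-u^\dagger)\|\le(1+\mu)\|F_i(u)-y_i^\dagger\|$, and
\[
\D=(u^\dagger+\Nl)\cap\Bl_\sigma,\qquad b\in V\cap\Nl^\perp,\qquad \D_M=(u^\dagger+K)\cap\Bl_\sigma .
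\]
\item[(ii)] We have $\|G_i(u)x\|\le\frac{1+\mu}{1-\mu}\|A_ix\|+\frac{2(1+\mu)}\sigma\|F_i(u)-y_i^\dagger\|\,\|x\|$.
\item[(iii)] The set $\{G_i(v)^*z:v\in\Bl_\rho,\ \|z\|\le1\}$ is relatively compact. In particular, $B$ is compact.
\end{itemize}
\end{lem}

\begin{proof}
(i) The inequalities follow from \eqref{tcc} at the point $u^\dagger$, and they give the form of $\D$. By (A4), the gradient $b$ is orthogonal to $\Nl$. Hence $\|M(u^\dagger+x)-y^\dagger\|^2=\|Mu^\dagger-y^\dagger\|^2+\|Mx\|^2$ for $x\in\Nl$, which gives the form of $\D_M$.

(ii) By homogeneity we may take $\|x\|=\sigma$. Write $x=(u^\dagger+x-u)-(u^\dagger-u)$ and apply \eqref{tcc} to both parts. This gives
\[
\|G_i(u)x\|\le(1+\mu)\big(\|F_i(u^\dagger+x)-y_i^\dagger\|+2\|F_i(u)-y_i^\dagger\|\big),
\]
and (i) bounds the first term.

(iii) Let $q_n=G_i(v_n)^*z_n$ belong to the set. Along a subsequence, $q_n\rightharpoonup q$ and $v_n\rightharpoonup v$. Put $x_n=\frac{\sigma-\rho}{2L}(q_n-q)$. Then $v_n+x_n\in\Bl_\sigma$ and $v_n+x_n\rightharpoonup v$. By \eqref{tcc} and (A1),
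\[
|\ip{q_n}{x_n}|\le\|G_i(v_n)x_n\|\le(1+\mu)\|F_i(v_n+x_n)-F_i(v_n)\|\to0 .
\]
Hence $\|q_n-q\|^2=\ip{q_n}{q_n-q}-\ip q{q_n-q}\to0$.
\end{proof}

Part (iii) takes the place of the separate compactness assumption in \cite{CN,BMG}. The next lemma explains where the energy comes from. The \emph{response} to a sequence $f=(f_k)$ in $U$, started at $m$, is defined by
\[
d_m=0,\qquad d_{k+1}=Td_k-f_k\quad(k\ge m).
\]

\begin{lem}\label{lem:resp}
For $m\le n<\infty$ we have
\begin{equation}\label{ident}
[f]_{m,n}^2:=\|d_n\|^2+\sum_{k=m}^{n-1}\ip{(I-T^2)d_k}{d_k}=\sum_{m\le j,k<n}\ip{T^{|j-k|}f_j}{f_k}.
\end{equation}
If $f_k=\lambda_kQg_k$ with $g_k\in V$ and $\|g_k\|\le\Gamma$, then
\begin{gather}
\|d_n\|^2+\sum_{k=m}^{n-1}|d_k|_B^2\le[f]^2_{m,n}\le C\Gamma^2\En_{m,n},\qquad\sum_{k=m}^{n-1}\lambda_k\|Md_k\|\le C\Gamma\En_{m,n},\label{resp1}\\
\Big|\sum_{k=m}^{n-1}\ip{f_k}x\Big|\le C\Gamma\En_{m,n}^{1/2}\big(\|x\|+\sqrt n\,|x|_B\big),\qquad x\in U.\label{resp2}
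\end{gather}
If in addition $\En<\infty$, then $d_k\to0$.
\end{lem}

\begin{proof}
Since $d_k=-\sum_{j=m}^{k-1}T^{k-1-j}f_j$, we have
\[
\|d_{k+1}\|^2-\|Td_k\|^2=2\sum_{j=m}^{k-1}\ip{T^{k-j}f_j}{f_k}+\|f_k\|^2 .
\]
Summation gives \eqref{ident}. Every $v\in V$ is a combination of the $u^{(l)}$ with coefficients bounded by $C\|v\|$. Therefore $\|T^{k/2}Qv\|\le C\|v\|h(k)^{1/2}$, and
\[
|\ip{T^kQv}{Qv'}|\le C\|v\|\,\|v'\|\,h(k),\qquad v,v'\in V .
\]
Together with $B\le I-T^2$, this proves the first part of \eqref{resp1}. Taking $v'=M^*z$ with $\|z\|\le1$, we get $\|Md_k\|\le C\Gamma\sum_{j=m}^{k-1}\lambda_jh(k-1-j)$. The second part follows because $h(k-1-j)\le2h(k-j)$.

Next, $\sum_{k=m}^{n-1}f_k=-d_n-\sum_{k=m}^{n-1}Bd_k$. So \eqref{resp2} follows from \eqref{resp1} and the Cauchy--Schwarz inequality. Finally, for $n\ge m'\ge m$, the vector $d_n-T^{n-m'}d_{m'}$ is the response started at $m'$. As $d_{m'}\in\Nl^\perp$, we obtain $\limsup_n\|d_n\|\le C\Gamma\En_{m'}^{1/2}$, which tends to zero as $m'\to\infty$.
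\end{proof}

By \eqref{ident}, $[\,\cdot\,]_{m,n}$ is a seminorm. Applying \eqref{ident} to each training input shows that the matrix $(h(|j-k|))_{j,k}$ is positive semidefinite. Thus $\En^{1/2}$ is subadditive in the weights.

We now write \eqref{iter} as $u_{k+1}=u_k-a_k-\lambda_kg_k$, where
\[
a_k=\omega_kG_{i_k}(u_k)^*(F_{i_k}(u_k)-y_{i_k}^\delta),\qquad g_k=M_{i_k}^*(M_{i_k}u_k-y_{i_k}^\delta)\in V .
\]
We also put
\[
e_k=u_k-u^\dagger,\qquad x_k=Qe_k,\qquad r_k=\|F_{i_k}(u_k)-y_{i_k}^\dagger\|,\qquad R_k=\|F(u_k)-y^\dagger\| .
\]
For $k<\vartheta$ we have $\E_kr_k^2=R_k^2$, $r_k\le\sqrt PR_k$ and $|e_k|_B=|x_k|_B\le CR_k$. Furthermore,
\begin{equation}\label{gk}
g_k=b+M^*(Me_k+y^\dagger-y^\delta)+\zeta_k,\qquad \E_k\zeta_k=0,
\end{equation}
and $g_k$ and $\zeta_k$ are uniformly bounded for $k<\vartheta$.

\begin{lem}\label{lem:step}
Let $(A1)$--$(A4)$ hold. For $k<\vartheta$, $\hat u\in\D$ and $x\in U$, we have $\|a_k\|\le C(r_k+\delta)$ and
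\begin{align}
\|u_k-\hat u-a_k\|^2&\le\|u_k-\hat u\|^2-cr_k^2+C\delta^2,\label{P1}\\
|\ip{a_k}x|&\le C(r_k+\delta)\big(|x|_B+\sigma^{-1}r_k\|x\|\big).\label{P2}
\end{align}
As a consequence of \eqref{P1} and \eqref{P2}, there is $\eta>0$ such that all $d\in U$ with $\|d\|\le\eta\sigma$ satisfy
\begin{equation}\label{P3}
\|u_k-\hat u-a_k-Td\|^2\le\|u_k-\hat u-d\|^2-cr_k^2+C\big(|d|_BR_k+|d|_B^2+\delta^2\big).
\end{equation}
The constants $c,C,\eta$ do not depend on $\rho$ and $\sigma$.
\end{lem}

\begin{proof}
The bound for $\|a_k\|$ is clear, and \eqref{P2} follows from Lemma \ref{lem:geo}(ii). If $\omega_k=0$, then $a_k=0$ and $r_k\le(\tau+1)\delta$, so \eqref{P1} holds. Otherwise \eqref{tcc} gives
\[
\|a_k\|^2-2\ip{a_k}{u_k-\hat u}\le\omega_k\big(\Omega L^2(r_k+\delta)^2-2(1-\mu)r_k^2+2(1+\mu)\delta r_k\big),
\]
and \eqref{P1} follows from \eqref{par} and Young's inequality. With $e=u_k-\hat u$, the bound $\|Td\|\le\|d\|$ yields
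\[
\|e-a_k-Td\|^2-\|e-d\|^2\le\|e-a_k\|^2-\|e\|^2+2\ip e{Bd}+2\ip{a_k}{Td}.
\]
Here $|\ip e{Bd}|\le CR_k|d|_B$, because $|e|_B=|e_k|_B$. By \eqref{P2}, $|\ip{a_k}{Td}|\le C(r_k+\delta)(|d|_B+\eta r_k)$. For small $\eta$, we obtain \eqref{P3} from \eqref{P1} and Young's inequality.
\end{proof}

The error need not decrease along the iteration. The following estimate serves in place of monotonicity.

\begin{prop}\label{prop:stab}
Let $(A1)$--$(A4)$ hold, and let $\En<\infty$ and $n\delta^2\le1$.
\begin{itemize}
\item[(i)] There is $\varepsilon_0\in(0,1]$, independent of the weights, with the following property. If $m\le n$, $\En_m\le\varepsilon_0$, and $\hat u$ is an $\mathcal F_m$-measurable element of $\D_M$, then
\[
\E\Big[\one_{\{m<\vartheta\}}\max_{m\le k\le n\wedge\vartheta}\big(\|u_k-\hat u\|^2-\|u_m-\hat u\|^2\big)\Big]\le C\big(\En_m^{1/2}+n\delta^2\big).
\]
\item[(ii)] In the global case, $\PP(\max_{k\le n}\|e_k\|>t)\le C/t^2$ for all $t>0$. Here $C$ may depend on $u_0$ and the weights.
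\end{itemize}
\end{prop}

\begin{proof}
(i) Let $d_k$ be the response to $(\lambda_kb)$ started at $m$. It is deterministic. By \eqref{resp1}, $\|d_k\|\le C\En_m^{1/2}\le\eta\sigma$ if $\varepsilon_0$ is small, and
\[
\varepsilon_k':=|d_k|_B^2+\lambda_k\|Md_k\|^2+\lambda_k^2\qquad\text{satisfies}\qquad\sum_{k\ge m}\varepsilon_k'\le C\En_m .
\]
Put $w_k=u_k-\hat u-d_k$. For $m\le k<\vartheta$,
\[
w_{k+1}=\tilde w_k-\lambda_k(g_k-b),\qquad \tilde w_k=u_k-\hat u-a_k-Td_k=w_k-a_k+Bd_k .
\]
Consequently,
\[
\|w_{k+1}\|^2=\|\tilde w_k\|^2-2\lambda_k\ip{w_k}{g_k-b}+2\lambda_k\ip{a_k-Bd_k}{g_k-b}+\lambda_k^2\|g_k-b\|^2 .
\]
Since $M\hat u=Mu^\dagger$, formula \eqref{gk} gives
\[
\ip{w_k}{g_k-b-\zeta_k}=\ip{Mw_k}{Mw_k+Md_k+y^\dagger-y^\delta}\ge-\tfrac12\big(\|Md_k\|^2+\delta^2\big).
\]
We apply \eqref{P3} to $\tilde w_k$ and Young's inequality to the third term. The result is
\begin{equation}\label{key}
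\begin{split}
\|w_{k+1}\|^2\le{}&\|w_k\|^2-cr_k^2-2\lambda_k\ip{w_k}{\zeta_k}\\
&+C\big(|d_k|_BR_k+\varepsilon_k'+\lambda_k^2\|g_k-b\|^2+(1+\lambda_k)\delta^2\big),
\end{split}
\end{equation}
with constants independent of $\rho$ and $\sigma$.

The quantities $\lambda_k$, $w_k$, $g_k$ and $\zeta_k$ are bounded for $m\le k<\vartheta$. Multiply \eqref{key} by $\one_{\{k<\vartheta\}}$, take expectations, absorb $|d_k|_BR_k$ by Young's inequality and sum. This gives $\sum_{k=m}^{n-1}\E[\one_{\{k<\vartheta\}}R_k^2]\le C$. Hence, by the Cauchy--Schwarz inequality,
\[
\E\sum_{k=m}^{n-1}\one_{\{k<\vartheta\}}|d_k|_BR_k\le C\En_m^{1/2}.
\]
By Doob's inequality, the maximal modulus of the martingale with increments $\one_{\{k<\vartheta\}}\lambda_k\ip{w_k}{\zeta_k}$, $k\ge m$, also has expectation at most $C\En_m^{1/2}$. Summing \eqref{key} along each path now proves the assertion with $\|w_k\|^2$ in place of $\|u_k-\hat u\|^2$. It remains to note that $w_m=u_m-\hat u$, and that $\|u_k-\hat u\|^2\le\|w_k\|^2+C\|d_k\|$ because the iterates are bounded for $m\le k\le\vartheta$.

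(ii) Take $m=0$ and $\hat u=u^\dagger$. Then $(d_k)$ is bounded and $\sum_k\varepsilon_k'<\infty$. For any fixed $k$, we can choose $\rho$ and $\sigma$ so large that $k<\vartheta$ on every path and $\|d_k\|\le\eta\sigma$. So \eqref{key} holds for all $k$. Put $X_k=1+\|w_k\|^2$. Then $\|e_k\|^2+\|g_k-b\|^2\le CX_k$, and \eqref{key} gives
\[
\E_kX_{k+1}\le\big(1+C(\varepsilon_k'+\delta^2)\big)X_k .
\]
The product of these factors over $k<n$ is bounded independently of $n$ and $\delta$. The assertion follows from the maximal inequality for nonnegative supermartingales.
\end{proof}

Part (i) with $m=0$ and $\hat u=u^\dagger$, together with Markov's inequality, gives
\begin{equation}\label{exit}
\PP(\vartheta\le n)\le\frac{C(\En^{1/2}+n\delta^2)}{\rho^2-\|e_0\|^2}.
\end{equation}
After enlarging $C$, this also holds when $\En>\varepsilon_0$ or $n\delta^2>1$.

\subsection{Convergence for exact data}

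We first show that perturbations of finite energy do not prevent the iterates from approaching the solution set. The particular form of $g_k$ plays no role here. The use of indices with a small residual is adapted from \cite{HNS}.

\begin{prop}\label{prop:res}
Let $(A1)$--$(A4)$ hold and let $\En<\infty$. Let $(u_k)$ be any adapted sequence and $\vartheta$ any stopping time such that, for $k<\vartheta$,
\[
u_k\in\Bl_\rho,\qquad u_{k+1}=u_k-a_k-\lambda_kg_k .
\]
Suppose that the $a_k$ satisfy \eqref{P1} and \eqref{P2} with $\delta=0$, and that the $g_k\in V$ are $\mathcal F_{k+1}$-measurable and uniformly bounded. Then $\sum_kR_k^2<\infty$ and $x_k\to0$ almost surely on $\{\vartheta=\infty\}$.
\end{prop}

\begin{proof}
Set $g_k=0$ for $k\ge\vartheta$. Let $d_k$ be the response to $(\lambda_kQg_k)$, started at a deterministic index so large that $\|d_k\|\le\eta\sigma$ on every path. By Lemma \ref{lem:resp}, $\sum_k|d_k|_B^2<\infty$ and $d_k\to0$. For $k<\vartheta$ we have
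\[
x_{k+1}-d_{k+1}=Q(x_k-a_k-Td_k),\qquad \hat u:=u_k-x_k\in\D .
\]
Thus \eqref{P3} and Young's inequality give
\[
\E_k\|x_{k+1}-d_{k+1}\|^2\le\|x_k-d_k\|^2-cR_k^2+C|d_k|_B^2\qquad\text{on }\{k<\vartheta\}.
\]
Apply fact (a) to $X_k=\one_{\{k<\vartheta\}}\|x_k-d_k\|^2$. It follows that, almost surely on $\{\vartheta=\infty\}$, the sum $\sum_kR_k^2$ is finite and $\|x_k\|$ has a limit $\ell$. Fix such a path.

The sequence $(x_k)$ is bounded in $\Nl^\perp$ and $Ax_k\to0$, so $x_k\rightharpoonup0$. For $m<n$, \eqref{P2} and \eqref{resp2} yield
\begin{align*}
\|x_n\|^2&=\ip{e_m}{x_n}-\sum_{k=m}^{n-1}\ip{a_k}{x_n}-\sum_{k=m}^{n-1}\lambda_k\ip{Qg_k}{x_n}\\
&\le\ip{e_m}{x_n}+C\sqrt n\,R_n\Big(\sum_{k\ge m}R_k^2\Big)^{1/2}+C\sum_{k\ge m}R_k^2+C\En_m^{1/2}\big(1+\sqrt n\,R_n\big).
\end{align*}
Since $\sum_nR_n^2<\infty$, we have $nR_n^2\to0$ along a subsequence. Passing to the limit along it gives $\ell^2\le C\sum_{k\ge m}R_k^2+C\En_m^{1/2}$. Letting $m\to\infty$ shows that $\ell=0$.
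\end{proof}

Let $u^*=u^\dagger+\Pi_K(u_0-u^\dagger)$ be the preferred solution nearest to $u_0$. We will identify the limit with $u^*$ under the usual null space condition
\begin{equation}\label{null}
\Nl\subset\ker G_i(u)\qquad\text{for all }i\text{ and all }u\in\Bl_\sigma .
\end{equation}
In the global case \eqref{null} is automatic, as one sees by letting $\sigma\to\infty$ in Lemma \ref{lem:geo}(ii).

\begin{thm}\label{thm:exact}
Let $(A1)$--$(A4)$ and \eqref{par} hold, let $\delta=0$, and suppose that
\begin{equation}\label{crit}
\sum_k\lambda_k=\infty,\qquad\En<\infty .
\end{equation}
\begin{itemize}
\item[(i)] Almost surely on $\{\vartheta=\infty\}$, we have $\sum_kR_k^2<\infty$, and $u_k$ converges strongly to an element of $\D_M$. If \eqref{null} holds, this element is $u^*$.
\item[(ii)] We have $\PP(\vartheta<\infty)\le C\En^{1/2}/(\rho^2-\|e_0\|^2)$.
\item[(iii)] In the global case, $u_k\to u^*$ almost surely for every $u_0\in U$.
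\end{itemize}
\end{thm}

\begin{proof}
(i) Let $W=\Nl\cap K^\perp$ and $p_k=\Pi_We_k$, so that $e_k=x_k+p_k+\Pi_Ke_k$. Since $\sum_k\lambda_k^2<\infty$, the martingale $\sum_k\one_{\{k<\vartheta\}}\lambda_k\zeta_k$ converges almost surely. Fix a path in $\{\vartheta=\infty\}$ on which it converges and on which the conclusions of Proposition \ref{prop:res} hold.

By \eqref{P2}, $\|\Pi_\Nl a_k\|\le CR_k^2$, which is summable. As $\Pi_Kg_k=0$, the sequence $\Pi_Ke_k$ converges. Under \eqref{null} it is constant.

It remains to show that $p_k\to0$. The operator $M$ has finite rank and is injective on $W$. So $W$ has finite dimension, and $H=\Pi_WM^*M|_W$ is positive definite. By \eqref{gk} and $\Pi_Wb=0$,
\[
p_{k+1}=(I-\lambda_kH)p_k-\lambda_k\Pi_WM^*Mx_k-s_k,\qquad s_k=\Pi_W(a_k+\lambda_k\zeta_k).
\]
The series $\sum_ks_k$ converges. Put $S_k=\sum_{j\ge k}s_j$ and $q_k=p_k-S_k$. Then
\[
q_{k+1}=(I-\lambda_kH)q_k-\lambda_k\big(HS_k+\Pi_WM^*Mx_k\big).
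\]
Since $\lambda_k$, $S_k$ and $x_k$ tend to zero, $\|q_{k+1}\|\le(1-c\lambda_k)\|q_k\|+o(1)\lambda_k$ for large $k$. Now $\sum_k\lambda_k=\infty$ gives $q_k\to0$, and hence $p_k\to0$.

(ii) Let $n\to\infty$ in \eqref{exit}.

(iii) By Proposition \ref{prop:stab}(ii), almost every path is bounded. Apply (i) for each integer $\rho>\|e_0\|$, with $\sigma=\rho+1$.
\end{proof}

\subsection{Regularization property}

For noisy data we keep the same weights and stop at a deterministic index $k(\delta)$ with
\begin{equation}\label{stop}
k(\delta)\to\infty,\qquad\delta^2k(\delta)\to0\qquad(\delta\to0).
\end{equation}
The exit time is now denoted by $\vartheta^\delta$. Since $G_i$ may be discontinuous, the noisy iterates need not approach the exact ones. We use the idea of asymptotic stability from \cite{CN} and work with their cluster points.

\begin{thm}\label{thm:noise}
Let $(A1)$--$(A4)$, \eqref{par}, \eqref{crit} and \eqref{stop} hold. Then
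\[
\lim_{\delta\to0}\E\Big[\one_{\{k(\delta)<\vartheta^\delta\}}\dist\big(u^\delta_{k(\delta)},\D_M\big)^2\Big]=0,\qquad
\limsup_{\delta\to0}\PP\big(\vartheta^\delta\le k(\delta)\big)\le\frac{C\En^{1/2}}{\rho^2-\|e_0\|^2}.
\]
If \eqref{null} holds, then $\D_M$ can be replaced by $\{u^*\}$. In the global case, $u^\delta_{k(\delta)}\to u^*$ in probability for every $u_0\in U$.
\end{thm}

\begin{proof}
The second assertion follows from \eqref{exit}. For the first, consider any sequence of data whose noise levels $\delta^{(n)}$ tend to zero, and mark the corresponding quantities by a superscript $n$. It suffices to prove the assertion along a subsequence.

Set $a_k^n=g_k^n=0$ for $k\ge\vartheta^n$. By Lemma \ref{lem:geo}(iii), all $a_k^n$ lie in a compact set. The same is true of the $g_k^n$, which are bounded in $V$. There are only countably many finite strings $(i_0,\ldots,i_k)$. A diagonal argument therefore gives a subsequence along which, for every $k$ and on every path,
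\[
u_k^n\to\hat u_k,\qquad a_k^n\to\hat a_k,\qquad\one_{\{k<\vartheta^n\}}\to\one_{\{k<\hat\vartheta\}} .
\]
Here $\hat\vartheta$ is a stopping time, because the limits of the indicators are $\mathcal F_k$-measurable and nonincreasing in $k$. For $k<\hat\vartheta$ we have $\hat u_k\in\Bl_\rho$ and
\[
\hat u_{k+1}=\hat u_k-\hat a_k-\lambda_kM_{i_k}^*(M_{i_k}\hat u_k-y_{i_k}^\dagger).
\]
Since $F_i$ is continuous, $\hat u_k$ and $\hat a_k$ satisfy \eqref{P1} and \eqref{P2} with $\delta=0$. The proof of convergence to an element of $\D_M$ in Theorem \ref{thm:exact}(i) used only these properties. By that proof and dominated convergence,
\[
\varphi_m:=\E\big[\one_{\{m<\hat\vartheta\}}\dist(\hat u_m,\D_M)^2\big]\to0\qquad(m\to\infty).
\]
Fix $m$ with $\En_m\le\varepsilon_0$. Apply Proposition \ref{prop:stab}(i) up to the index $k_n=k(\delta^{(n)})$, with $\hat u$ the point of $\D_M$ nearest to $u_m^n$. Using \eqref{stop}, we get
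\[
\limsup_{n\to\infty}\E\big[\one_{\{k_n<\vartheta^n\}}\dist(u^n_{k_n},\D_M)^2\big]\le\varphi_m+C\En_m^{1/2}.
\]
Letting $m\to\infty$ proves the first assertion.

Under \eqref{null} we have $\Pi_Ke_k^\delta=\Pi_Ke_0$, so $\dist(u_k^\delta,\D_M)=\|u_k^\delta-u^*\|$ for $k<\vartheta^\delta$. In the global case, Proposition \ref{prop:stab}(ii) then gives $\limsup_{\delta\to0}\PP(\|u^\delta_{k(\delta)}-u^*\|>\varepsilon)\le C/\rho^2$ for every $\varepsilon>0$ and all large $\rho$. This completes the proof.
\end{proof}

\subsection{Necessity of the energy condition}

We begin with a converse for an individual problem. It assumes that $b\neq0$, which means that the learned operator keeps pulling the iterates away from the solution set.

\begin{prop}\label{prop:conv}
Let $(A1)$--$(A4)$ and \eqref{par} hold, let $\delta=0$ and $b\ne0$, and let the weights be bounded. Suppose that the event
\[
\Sigma=\Big\{\vartheta=\infty,\ \ \sum_kR_k^2<\infty,\ \ Mu_k\to Mu^\dagger\Big\}
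\]
has positive probability. Then $\sum_k\lambda_k^2<\infty$. If, in addition,
\begin{equation}\label{comp}
h(k)\le C\ip{T^kb}b\qquad\text{for all }k,
\end{equation}
then $\En<\infty$.
\end{prop}

Condition \eqref{comp} says that $b$ is not smoother than the training inputs. For $N=1$ it follows from $b\ne0$.

\begin{proof}
Set $g_k=\zeta_k=0$ for $k\ge\vartheta$. On $\Sigma$, the sequence $\lambda_kAg_k=Ae_k-Ae_{k+1}-Aa_k$ is square-summable. By fact (b), Jensen's inequality and \eqref{gk},
\[
\sum_k\lambda_k^2\|Ab+AM^*Me_k\|^2<\infty\qquad\text{almost surely on }\Sigma .
\]
On $\Sigma$ we have $Me_k\to0$, and $Ab\ne0$ because $0\ne b\in\Nl^\perp$. Thus $\sum_k\lambda_k^2<\infty$.

Fix $m$, let $d_k$ be the response to $(\lambda_kQg_k)$ started at $m$, and put $z_k=x_k-d_k\in\Nl^\perp$. On $\Sigma$,
\[
z_{k+1}=Tz_k+Bx_k-Qa_k .
\]
Using $\|Tz\|^2\le\|z\|^2-|z|_B^2$, $\|Bx_k-Qa_k\|\le CR_k$ and \eqref{P2}, we find
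\begin{align*}
\|z_{k+1}\|^2&\le\|z_k\|^2-|z_k|_B^2+CR_k|z_k|_B+CR_k^2(1+\|z_k\|)\\
&\le\|z_k\|^2-\tfrac12|z_k|_B^2+CR_k^2(1+\|z_k\|^2).
\end{align*}
Hence $(z_k)$ is bounded and $\sum_k|z_k|_B^2<\infty$. The same holds for $(x_k)$, and therefore for $(d_k)$. Since $I-T^2\le2B$, we conclude that $\sup_n[\lambda Qg]_{m,n}<\infty$ on $\Sigma$ for every $m$.

The $\zeta_k$ are bounded martingale differences, so \eqref{ident} gives
\[
\E\,[\lambda Q\zeta]_{m,n}^2=\sum_{k=m}^{n-1}\lambda_k^2\,\E\|Q\zeta_k\|^2\le C\sum_k\lambda_k^2 .
\]
By Fatou's lemma, there is a path in $\Sigma$ on which $\liminf_n[\lambda Q\zeta]_{m,n}<\infty$ for all $m$. On this path $b=Q(g_k-\zeta_k-M^*Me_k)$. Thus \eqref{comp}, \eqref{ident} and \eqref{resp1} yield
\[
c\,\En_{m,n}^{1/2}\le[\lambda b]_{m,n}\le[\lambda Qg]_{m,n}+[\lambda Q\zeta]_{m,n}+C\sup_{k\ge m}\|Me_k\|\,\En_{m,n}^{1/2}.
\]
For large $m$, the last term can be absorbed on the left. Taking the lower limit in $n$ gives $\En_m<\infty$. Finally, $\En^{1/2}\le\En_{0,m}^{1/2}+\En_m^{1/2}<\infty$.
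\end{proof}

Since the assumptions are local, we allow the weights to be scaled down in the following definition. By a \emph{problem} we mean operators, training inputs and a ball that satisfy (A1)--(A4).

\begin{defi}[Selecting sequence]
A bounded sequence $\alpha_k\ge0$ is \emph{selecting} for a problem if, for all initial guesses, radii $\rho$ and step sizes satisfying \eqref{step} and \eqref{par}, the iteration with exact data and weights $\lambda_k=\varepsilon\alpha_k$ satisfies
\[
\lim_{\varepsilon\to0^+}\PP\big(\vartheta=\infty\text{ and }u_k\text{ converges strongly to an element of }\D_M\big)=1 .
\]
\end{defi}

As $B$ is compact with norm $1/2$, every training kernel has the form
\begin{equation}\label{form}
h_0(k)=\sum_jv_j^2(1-\beta_j)^k,\qquad0<\sum_jv_j^2<\infty,
\end{equation}
where $\frac12=\beta_1\ge\beta_2\ge\cdots>0$ is a finite sequence or tends to zero. We can now state the characterization.

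\begin{thm}\label{thm:iff}
Let $h_0$ be of the form \eqref{form}. A bounded sequence $\alpha_k\ge0$ is selecting for all problems with $h=O(h_0)$ if and only if
\[
\sum_k\alpha_k=\infty\qquad\text{and}\qquad\sum_{j,k}\alpha_j\alpha_k\,h_0(|j-k|)<\infty .
\]
Each condition is already necessary for a problem with one equation and one training pair, in which $M$ is the least-squares operator.
\end{thm}

\begin{proof}
If both conditions hold, then the weights $\varepsilon\alpha_k$ have energy $O(\varepsilon^2)$, and Theorem \ref{thm:exact} applies.

Suppose that $\sum_k\alpha_k<\infty$. Take $U=\mathbb R^2$, $Y=\mathbb R$, $F(x,s)=x$, $u^\dagger=0$ and $u^{(1)}=(1,1)$. Then $M(x,s)=(x+s)/2$, $\D_M=\{0\}$ and $h(k)=2^{-k}\le h_0(k)/h_0(0)$. While the iterates stay in $\Bl_\rho$, their second coordinate moves by at most $C\varepsilon\sum_k\alpha_k$ in total. If it is initially nonzero, it cannot tend to zero for small $\varepsilon$. So $(\alpha_k)$ is not selecting.

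For the second condition we may assume that $\sum_jv_j^2=1$. Let $X$ be the space $\ell^2$ over the index set in \eqref{form}, and put $v=(v_j)$ and $S=\operatorname{diag}(\beta_j^{1/2})$. On $U=Y=X\times\mathbb R$, define
\[
F(x,s)=\Big(\frac{Sx}{1+s},\,1\Big)\quad(s>-1),\qquad G=F',\qquad u^\dagger=0,\qquad u^{(1)}=(v,0),
\]
and take $\sigma<1/3$. Assumption (A1) holds because $S$ is compact. For $u=(x,s)$ and $\tilde u=(\tilde x,\tilde s)$, a direct computation gives
\[
F'(u)(\tilde u-u)=\frac{1+\tilde s}{1+s}\big(F(\tilde u)-F(u)\big).
\]
So (A2) holds with $\mu=2\sigma/(1-\sigma)$. The least-squares operator is $M(x,s)=\ip xv\,(Sv,1)$. It satisfies (A3) and vanishes on $\Nl=\{0\}\times\mathbb R$, so (A4) holds as well. Moreover,
\[
B=S^2\oplus0,\qquad b=-(v,0),\qquad h(k)=h_0(k)=\ip{T^kb}b .
\]
The last coordinate of the iterates obeys
\[
s_{k+1}=s_k+\frac{\omega_kR_k^2}{1+s_k},
\]
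and $\omega_k\ge\omega$ whenever $R_k\ne0$. Hence $\vartheta=\infty$ implies $\sum_kR_k^2<\infty$. If $(\alpha_k)$ is selecting, the event $\Sigma$ therefore has positive probability for small $\varepsilon$. Proposition \ref{prop:conv} shows that the energy is finite.
\end{proof}

\begin{cor}\label{cor:power}
\textup{(i)} Every problem has a nonincreasing selecting sequence. No bounded sequence is selecting for all problems.

\textup{(ii)} Let $\nu>0$, and consider all problems with $h(k)=O(k^{-2\nu})$. A nonincreasing sequence $\alpha_k\ge0$ with $\sum_k\alpha_k=\infty$ is selecting for all of them if and only if
\[
\sum_k(k+1)^{1-2\nu}\alpha_k^2<\infty\quad\text{when }\nu<\tfrac12,\qquad\qquad\sum_k\alpha_k^2<\infty\quad\text{when }\nu>\tfrac12 .
\]
For every $\nu>0$, the sequence $(k+1)^{-\gamma}$, $\gamma\ge0$, is selecting for all of them if and only if $\max\{1-\nu,\frac12\}<\gamma\le1$.
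\end{cor}

\begin{proof}
(i) The sequence $n^{-1}\one_{[0,n)}$ has sum one. Its energy is at most $\frac2n\sum_{k<n}h(k)$, which tends to zero. Choose $n_j$ such that this energy is at most $4^{-j}$, and put $\alpha=\sum_{j\ge1}n_j^{-1}\one_{[0,n_j)}$. This sequence is nonincreasing and has infinite sum. Its energy is at most one by subadditivity, so Theorem \ref{thm:iff} applies.

Conversely, a sequence that is selecting for all problems has infinite sum. Choose increasing $n_j$ with $\sum_{k<n_j}\alpha_k\ge4^j$. In \eqref{form}, take $v_j=2^{-j}$, and $\beta_j=1/(2n_j)$ for $j\ge2$. Then $h_0(n_j)\ge4^{-j}/2$. So the energy is at least $4^j/2$ for all $j\ge2$, which contradicts Theorem \ref{thm:iff}.

(ii) The choice $\beta_j=2^{-j}$, $v_j=2^{-\nu j}$ gives a kernel $h_0(k)$ that is comparable to $(k+1)^{-2\nu}$. For $\nu>1/2$ it is summable, and the energy is comparable to $\sum_k\alpha_k^2$.

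Let $\nu<1/2$. By monotonicity, the energy is at least $\sum_k(k+1)h_0(k)\alpha_k^2$. For the upper bound, fix $a\in(1-2\nu,1)$ and combine
\[
2\alpha_j\alpha_k\le\alpha_j^2\Big(\frac{j+1}{k+1}\Big)^a+\alpha_k^2\Big(\frac{k+1}{j+1}\Big)^a,\qquad
\sum_{k\ge0}\frac{h_0(|j-k|)}{(k+1)^a}\le C(j+1)^{1-2\nu-a}.
\]
The second inequality follows by splitting the sum at $k=j/2$ and $k=2j$. This proves the first statement, and the statement on powers for $\nu\ne1/2$. The case $\nu=1/2$ follows because the classes decrease as $\nu$ increases.
\end{proof}

\begin{rema}
The bound $h(k)=O(k^{-2\nu})$ holds if $Qu^{(l)}\in\mathcal R((A^*A)^\nu)$ for all $l$. Nothing is required of $u_0-u^\dagger$, or of the components of the training inputs in $\Nl$.
\end{rema}

\begin{rema}
The exponent $1-\nu$ is not an effect of nonlinearity. Take $S$ and $v$ as in the proof of Theorem \ref{thm:iff}, with $h_0(k)$ comparable to $(k+1)^{-2\nu}$. Consider the affine operator $F(x)=(Sx,1)$ on $X$, with the unique solution $0$, the training input $v$ and step size one. Then
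\[
x_{k+1}=Tx_k+\lambda_k\big(1-(1+\|Sv\|^2)\ip{x_k}v\big)v .
\]
If $x_k\to0$, the bracket is at least $1/2$ for $k\ge m$, say. Comparing coordinates gives
\[
\|x_n-T^{n-m}x_m\|\ge\tfrac12h_0(2n)^{1/2}\sum_{k=m}^{n-1}\lambda_k .
\]
The left side tends to zero. For $\lambda_k=\varepsilon(k+1)^{-\gamma}$ with $0\le\gamma\le1-\nu$, the right side does not. These weights therefore destroy convergence for every $\varepsilon>0$ and every initial guess.
\end{rema}

\section{Example}\label{sec:ex}

We modify the semilinear model of \cite{CN,BMG} so that a part of the source cannot be observed.

\subsection*{A system with a hidden region}

Let $\I$ be a bounded Lipschitz domain in $\mathbb R^2$ or $\mathbb R^3$ whose first Dirichlet eigenvalue satisfies $\kappa>1$, for instance the unit square or cube. Let $\I_0,\ldots,\I_{P-1}\subset\I$ be disjoint sets of positive measure. We denote their union by $\I_*$ and assume that $\I\setminus\I_*$ has positive measure. With $U=Y=L^2(\I)$, let $F_i(u)=y_i\in H_0^1(\I)$ solve
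\begin{equation}\label{pde}
-\Delta y_i+y_i^+=\one_{\I_i}u\quad\text{in }\I,\qquad y_i^+=\max(y_i,0).
\end{equation}
The operator $F_i$ is positively homogeneous and $F_i(-1)\ne-F_i(1)$, so it is not G\^ateaux differentiable at zero. Composing the Bouligand subderivative of \cite{CN} with the cut-off gives
\[
G_i(u)x=(-\Delta+\one_{\{y_i>0\}})^{-1}(\one_{\I_i}x).
\]

By monotonicity, the solution map of the equation is Lipschitz continuous from $H^{-1}(\I)$ to $H_0^1(\I)$. Since $L^2(\I)$ is compactly embedded in $H^{-1}(\I)$, (A1) holds. With $y=F_i(u)$, $\tilde y=F_i(\tilde u)$ and $\chi=\one_{\{y>0\}}$, we have
\[
\tilde y-y-G_i(u)(\tilde u-u)=(-\Delta+\chi)^{-1}\big(\chi(\tilde y-y)-(\tilde y^+-y^+)\big).
\]
The function in the last bracket is bounded pointwise in modulus by $|\tilde y-y|$. So (A2) holds on all of $U$ with $L=\mu=1/\kappa$. The space $\Nl$ consists of the functions that vanish on $\I_*$, and $Q$ is multiplication by $\one_{\I_*}$. We take the least-squares operators $M_i$, choose $u^\dagger$ to be a preferred solution, and assume that some $Qu^{(l)}$ is nonzero. Then we are in the global case.

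\subsection*{The training kernel}

From $(-\Delta)^{-1}(\one_{\I_i}x)=A_ix+(-\Delta)^{-1}(\one_{\{y_i^\dagger>0\}}A_ix)$ we obtain
\[
\|(-\Delta)^{-1}x\|\le C|x|_B,\qquad x\in\Nl^\perp .
\]
Suppose that every $Qu^{(l)}$ belongs to $H^s(\I)$ for some $s\in(0,\frac12)$. This space is the domain of $(-\Delta)^{s/2}$. Let $v=Qu^{(l)}$, $x=T^kv$ and $t=\ip xv$. The spectral theorem gives $\|x\|^2\le t$ and $|x|_B^2\le t/(k+1)$. By interpolation,
\[
t\le C\|(-\Delta)^{-s/2}x\|\le C|x|_B^{s/2}\|x\|^{1-s/2}\le Ct^{1/2}(k+1)^{-s/4}.
\]
Hence $h(k)=O(k^{-s/2})$. By the proof of Corollary \ref{cor:power}, the weights $\varepsilon(k+1)^{-\gamma}$ satisfy \eqref{crit} for $1-s/4<\gamma\le1$. Bounded functions of bounded variation belong to $H^s(\I)$ for every $s<1/2$. Theorems \ref{thm:exact} and \ref{thm:noise} therefore give the following result, which allows training images with edges.

\begin{cor}
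In the setting above, let $\one_{\I_*}u^{(l)}\in BV(\I)\cap L^\infty(\I)$ for all $l$, let $\Omega<2\kappa(\kappa-1)$, and let $\lambda_k=\varepsilon(k+1)^{-\gamma}$ with $\varepsilon>0$ and $\frac78<\gamma\le1$. Then, for every $u_0\in L^2(\I)$, the iterates for exact data converge almost surely in $L^2(\I)$ to the preferred solution $u^*$ nearest to $u_0$. Under \eqref{stop}, $u^\delta_{k(\delta)}\to u^*$ in probability.
\end{cor}

Without the data-driven term, the iterates would remain equal to $u_0$ on $\I\setminus\I_*$. With it, this region is filled in from the training set. Suppose, for example, that the training inputs are linearly independent, that so are the training outputs, and that the true source is one of the inputs. Then the true source has zero misfit and is orthogonal to $K=\Nl\cap V^\perp$. For $u_0=0$ it equals $u^*$, so it is recovered on the whole of $\I$.

\section{Conclusion}\label{sec:concl}

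Under (A1)--(A4), the SDBLI method reaches a solution preferred by the training data when the weights have infinite sum and finite energy. This holds with high probability for small weights, and almost surely in the global case. On each class $h=O(h_0)$, neither condition can be weakened. The roughness of the observable part of the training inputs thus limits how strongly they may be weighted.

Several questions remain. For an individual problem, we have proved the necessity of finite energy only under \eqref{comp} and for square-summable residuals. Our weights and stopping index are chosen a priori, and we have not derived convergence rates. Finally, the proofs use the finite rank of the learned operator, and we do not know the right criterion for operators of infinite rank.

\end{document}
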